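# Feasible sets on which a linesearch projection algorithm for nonmonotone equilibrium problems succeeds or fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linesearch projection algorithm of Deng, Hu and Fang is stated to converge to a solution whenever the bifunction is convex in its second argument, jointly weakly continuous on the feasible set, and has a Minty solution. These assumptions do not bound the subgradients that define the cuts. We prove that the statement is nevertheless true on every finite-dimensional feasible set, as long as the subgradients exist. In contrast, it is false on *every* separable closed convex set that has empty relative interior and whose extreme points are not dense in it. This includes the positive cones of $\ell^2$ and $L^2(0,1)$. For each such set and each choice of parameters, we construct a problem with a unique solution, smooth in the second argument, on which the iterates from a suitable starting point converge to a non-solution. Consequently, on a compact product of two sets with more than one point each, the algorithm is valid if and only if the product is finite-dimensional.

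## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathbb H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem $EP(f,C)$ [3] and its Minty counterpart have the solution sets
$$S_E=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\qquad S_M=\{x\in C: f(y,x)\le0\ \ \forall y\in C\}.$$

Several projection methods replace monotonicity by the condition $S_M\neq\emptyset$. For variational inequalities, such methods were given by Ye and He [14] and by Burachik and Díaz Millán [4]. For equilibrium problems, they were given by Strodiot, Vuong and Nguyen [12] and by Dinh and Kim [6]. More recently, Dinh et al. [7] studied variants that use a single half-space in each projection and dispense with joint weak continuity.

The usual convergence proofs need the normals of the cutting half-spaces to be bounded. In [4] local boundedness is an assumption. In [6, 12] it is deduced from convexity and continuity on an open set containing $C$, along the lines of [11, Theorem 24.5].

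Deng, Hu and Fang [5] combine projections of the initial point with the subgradient-free linesearch of [9]. Their main result [5, Theorem 2] assumes continuity on $C\times C$ only. This is an attractive setting, since it admits terms such as $y\log y-x\log x$, whose derivatives blow up at the boundary. For the same reason, the subgradient bound used in [5, Lemma 3 and Corollary 1] is not available. We ask on which feasible sets the theorem holds without it, and prove the following.

1. If $C$ is finite-dimensional, every infinite run converges to a solution, however fast the subgradients grow (Theorem 1). The proof replaces boundedness by Radon's theorem. It uses both the retention of all cuts and the projection of a fixed point.
2. If $C$ is separable, has empty relative interior, and is not the closure of its extreme points, then the theorem fails on $C$ for every choice of parameters (Theorem 2). The functions $f(x,\cdot)$ can be smooth on all of $\mathbb H$, with a common modulus of continuity on $C$ arbitrarily close to Lipschitz.
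3. Neither of these two geometric hypotheses can be omitted (Proposition 2). We obtain necessary and sufficient conditions for three classes of sets, among them compact products and boxes in $\ell^2$ (Corollary 1).

Thus [5, Theorem 2] needs an additional hypothesis on many standard constraint sets in function spaces. We know of no earlier result of either of the first two kinds for these methods.

Sect. 2 collects auxiliary results. Sect. 3 recalls the algorithm and proves the positive results. Sect. 4 contains the counterexamples, and Sect. 5 concludes.

## 2 Preliminaries

We write $P_K$ for the projection onto a closed convex set $K$, $N_K(x)$ for its normal cone at $x$, and $B[x,r]$ for a closed ball. A point $x\in C$ is a *support point* if $N_C(x)\ne\{0\}$. The *relative interior* $\operatorname{ri}C$ is the interior of $C$ in its closed affine hull. A *polyhedron* is an intersection of finitely many closed half-spaces, possibly none.

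The assumptions of [5] are:

- **(A1)** $f(x,\cdot)$ is convex on $C$ for each $x\in C$.
- **(A2)** $f(x^k,y^k)\to f(x,y)$ whenever $x^k\rightharpoonup x$ and $y^k\rightharpoonup y$ in $C$.
- **(A3)** $S_M\ne\emptyset$.

They imply $S_M\subset S_E$; see [5, Remark 1].

**Lemma 1** (See [1]) *Let $K,Q\subset\mathbb H$ be nonempty, closed and convex.*

*(i) A point $x\in K$ equals $P_K(o)$ if and only if $o-x\in N_K(x)$. In that case $\|w-x\|^2\le\|w-o\|^2-\|x-o\|^2$ for all $w\in K$.*

*(ii) If $K\cap\operatorname{int}Q\ne\emptyset$, then $N_{K\cap Q}=N_K+N_Q$ on $K\cap Q$.*

*(iii) The normal cone of a polyhedron is generated by the outer normals of its active constraints.*

**Lemma 2** (Radon [10]) *Any family of $n+2$ points in an $n$-dimensional affine space can be split into two subfamilies whose convex hulls meet.*

**Lemma 3** *Under (A2), $f$ is bounded on bounded subsets of $C\times C$. If two bounded sequences in $C\times C$ have difference tending to zero, then so does the difference of their values under $f$.*

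*Proof.* If either assertion failed along a subsequence, a further weakly convergent subsequence would contradict (A2). ∎

**Lemma 4** *Suppose that $C$ has empty interior and closed affine hull $\mathbb H$.*

*(i) The support points are dense in $C$.*

*(ii) If $a\in C$ and $V$ is a closed subspace of finite codimension, then $a+q\notin C$ for some arbitrarily small $q\in V$.*

*Proof.* Part (i) is the Hilbert space case of the Bishop–Phelps theorem [2]. Each $x\in C$ is a limit of points $w\notin C$, and the support points $P_C(w)$ then tend to $x$.

For (ii), suppose that $a+q\in C$ for all $q\in V$ with $\|q\|\le r$. The span of $C-a$ is dense, so there are $c_1,\dots,c_m\in C$ such that the vectors $c_i-a$ form a basis of a complement of $V$. By convexity, $C$ contains all points
$$a+q+\sum_i t_i(c_i-a),\qquad q\in V,\quad \|q\|<r/2,\quad t_i>0,\quad \sum_i t_i<1/2.$$
They form a nonempty open set, a contradiction. ∎

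The next lemma selects chords of $C$. For $x\in C$ let
$$\Gamma(x)=\{e\in\mathbb H: x+e\in C,\ x-e\in C\}.$$
This closed convex set contains $0$, and it equals $\{0\}$ exactly when $x$ is an extreme point. Every vector of $N_C(x)$ is orthogonal to $\Gamma(x)$. For $v\in\mathbb H$ put
$$e_v(x)=P_{\Gamma(x)}(v),\qquad \phi_v(x)=\|e_v(x)-v\|.$$

**Lemma 5** *(i) The function $\phi_v$ is lower semicontinuous on $C$. If $x^k\to x$ in $C$ and $\limsup_k\phi_v(x^k)\le\phi_v(x)$, then $e_v(x^k)\to e_v(x)$.*

*(ii) Let $\mathbb H$ be separable, and let $U$ be a nonempty relatively open subset of $C$ containing no extreme point of $C$. Then there are $v\ne0$ and a nonempty relatively open set $U_0\subset U$ on which $\phi_v\le\|v\|/100$.*

*Proof.* (i) Let $x^k\to x$. Since $\phi_v\le\|v\|$, the sequence $e_v(x^k)$ is bounded. Its weak cluster points lie in $\Gamma(x)$, because $C$ is weakly closed. Weak lower semicontinuity of the norm gives $\phi_v(x)\le\liminf_k\phi_v(x^k)$.

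Under the additional hypothesis, each weak cluster point is within $\phi_v(x)$ of $v$ and so equals $e_v(x)$. Thus $e_v(x^k)-v\rightharpoonup e_v(x)-v$ and the norms converge, which gives strong convergence.

(ii) Let $v$ range over a countable dense subset of $\mathbb H\setminus\{0\}$. The sets $\{\phi_v\le\|v\|/100\}$ are closed by (i). They cover $U$, since $v$ can be taken close to a nonzero element of $\Gamma(x)$. Baire's theorem in $U$ gives the assertion. ∎

## 3 Convergence for Nonmonotone $EP(f,C)$

We call $g$ a *subgradient at* $z\in C$ if
$$\langle g,w-z\rangle\le f(z,w)\qquad\forall w\in C.$$
This covers the subgradients of any convex extension of $f(z,\cdot)$ to $\mathbb H$, which are the ones used in [5].

**Algorithm 1** ([5])

**Step 0** Fix $x^0\in C$, $\theta,\delta\in(0,1)$ and a sequence $\{\beta_k\}\subset[\breve\beta,\hat\beta]\subset(0,\infty)$. Put $K_0=C$ and $k=0$.

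**Step 1** Let $y^k$ minimize $f(x^k,y)+\frac{\beta_k}2\|y-x^k\|^2$ over $y\in C$. Stop if $y^k=x^k$.

**Step 2** Let $\theta_k$ be the first of $\theta,\theta^2,\dots$ for which $z^k=x^k+\theta_k(y^k-x^k)$ satisfies
$$f(z^k,y^k)\le-\tfrac{\delta\beta_k}{2}\|x^k-y^k\|^2.\tag{1}$$

**Step 3** Choose a subgradient $g^k$ at $z^k$, and put
$$\ell_k(w)=\langle g^k,w-z^k\rangle,\qquad H_k=\{\ell_k\le0\},\qquad K_{k+1}=K_k\cap H_k.$$

**Step 4** Let $x^{k+1}$ be the projection of $x^0$ onto $K_{k+1}\cap\{w:\langle w-x^k,x^0-x^k\rangle\le0\}$. Increase $k$ and return to Step 1.

A stop in Step 1 yields a solution, by (3) below. Otherwise (1) gives $\ell_k(y^k)<0<\ell_k(x^k)$. Hence $x^{k+1}\ne x^k$, and the two further stopping tests of [5] are never triggered.

By induction and Lemma 1(i), the last half-space in Step 4 contains $K_k$. Therefore
$$x^k=P_{K_k}(x^0).\tag{2}$$

An *infinite run* is an execution that never stops and in which a subgradient exists at every $z^k$. The choice among subgradients is arbitrary.

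**Definition 1** The set $C$ is *safe* if, for every $f$ satisfying (A1)–(A3) and all data in Step 0, every infinite run converges strongly to a point of $S_E$.

We first describe what a failing run must look like. The proof combines the nested projection argument of shrinking projection methods [13] with the linesearch estimates of [5, 9].

**Proposition 1** *Assume (A1)–(A3) and consider an infinite run.*

*(i) The sequence $\{x^k\}$ converges strongly to some $\bar x\in\bigcap_kK_k$, and $\{y^k\}$ and $\{z^k\}$ are bounded.*

*(ii) If $\bar x\notin S_E$, there is $c>0$ such that, for all $k$,*
$$\|x^k-y^k\|\ge c,\qquad\theta_k\ge c,\qquad\ell_k(x^k)\ge c.$$

*Proof.* (i) Every $K_k$ contains $S_M$, so $\|x^k-x^0\|$ is bounded by (2). For $j\ge k$, Lemma 1(i) gives
$$\|x^j-x^k\|^2\le\|x^j-x^0\|^2-\|x^k-x^0\|^2.$$
Hence $\|x^k-x^0\|$ increases strictly and $\{x^k\}$ is a Cauchy sequence. Its limit lies in every $K_k$.

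By Lemma 3 and convexity, there is $M$ such that $f(x^k,y)\ge-M\|y-x^k\|$ whenever $y\in C$ and $\|y-x^k\|\ge1$. The minimum in Step 1 is nonpositive, so $\|y^k-x^k\|\le\max\{1,2M/\breve\beta\}$.

(ii) Strong convexity in Step 1 gives
$$f(x^k,y)\ge f(x^k,y^k)+\beta_k\langle x^k-y^k,y-y^k\rangle\qquad\forall y\in C.\tag{3}$$
If $x^k-y^k\to0$ along a subsequence, then (3) yields $\bar x\in S_E$. Thus $\varepsilon=\inf_k\|x^k-y^k\|>0$.

Suppose that $\theta_k\to0$ along a subsequence, and let $\hat z^k$ be the last rejected trial point. Then $\hat z^k-x^k\to0$ along that subsequence. The rejection and (3) with $y=x^k$ give
$$f(\hat z^k,y^k)-f(x^k,y^k)>\tfrac12\breve\beta\varepsilon^2,$$
contrary to Lemma 3. Hence $\inf_k\theta_k>0$. Finally, $\ell_k(z^k)=0$ and (1) imply
$$(1-\theta_k)\ell_k(x^k)\ge-\theta_k\ell_k(y^k)\ge\tfrac12\theta_k\delta\breve\beta\varepsilon^2.\qquad∎$$

**Remark 1** Since $\ell_k(x^{k+1})\le0$, the limit is a solution whenever infinitely many $\ell_k$ share a Lipschitz constant on $C$. This is so if $\{g^k\}$ has a bounded subsequence.

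It is also so if the $g^k$ are gradients and all $f(x,\cdot)$ are $L$-Lipschitz on $C$. Indeed, $\ell_k(w)$ is then the limit, as $t\downarrow0$, of the $L$-Lipschitz functions $t^{-1}f(z^k,z^k+t(w-z^k))$.

In finite dimensions no such bound is needed.

**Theorem 1** *Every finite-dimensional closed convex set is safe.*

*Proof.* Let $n=\dim C$, and suppose that an infinite run converges to $\bar x\notin S_E$. By Lemma 3 there is $M>0$ with
$$\ell_k(x^i)\le f(z^k,x^i)\le M\qquad\text{for all }i,k.$$

Fix $j$, and let $A_j$ be the affine hull of $\{x^i:i\ge j\}$. Choose an affine basis $x^{i_0},\dots,x^{i_m}$ of $A_j$ among these iterates, and let $b_j$ be its barycenter. We claim that
$$J_j=\{k:b_j\notin H_k\}$$
is a finite subset of $\{j,j+1,\dots\}$.

Since $b_j\in K_j$, every $k\in J_j$ satisfies $k\ge j$. For such $k$ we have $\sum_s\ell_k(x^{i_s})>0$, and therefore
$$-mM\le\ell_k(x^{i_s})\le M,\qquad s=0,\dots,m.$$
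So the affine functions $\ell_k$, $k\in J_j$, have a common Lipschitz constant $L_j$ on $A_j$. By Proposition 1,
$$c\le\ell_k(x^k)-\ell_k(x^{k+1})\le L_j\|x^k-x^{k+1}\|\qquad\forall k\in J_j.$$
The right side tends to zero as $k\to\infty$, which proves the claim.

We can now choose $j_1<\dots<j_{n+2}$ such that the sets $J_{j_s}$ are pairwise disjoint. The next step follows Radon's proof of Helly's theorem. By Lemma 2, the points $b_{j_s}$ split into two subfamilies whose convex hulls share a point $b$. Each $H_k$ misses at most one member of the family. It therefore contains one whole subfamily, and hence contains $b$. Thus $b\in K_k$ for every $k$.

On the other hand, $b$ is a convex combination of $x^0,\dots,x^N$ for some $N$. By (2),
$$\|x^{N+1}-x^0\|\le\|b-x^0\|\le\|x^N-x^0\|.$$
This contradicts the strict increase of $\|x^k-x^0\|$. ∎

Some infinite-dimensional sets are safe as well.

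**Proposition 2** *The set $C$ is safe in each of the following cases.*

*(i) For every $x\in C$ there is $r>0$ such that $x+r(w-x)/\|w-x\|\in C$ for all $w\in C\setminus\{x\}$. This holds, in particular, for polyhedra.*

*(ii) $C=T(B[0,1])$ for a bounded linear operator $T$ on $\mathbb H$.*

*Proof.* Suppose that an infinite run converges to $\bar x\notin S_E$.

(i) Take $r$ for the point $\bar x$. Put $t_k=r/\|x^k-\bar x\|\to\infty$ and $w^k=\bar x+t_k(x^k-\bar x)\in C$. For large $k$,
$$f(z^k,w^k)\ge\ell_k(w^k)=t_k\ell_k(x^k)-(t_k-1)\ell_k(\bar x)\ge t_kc.$$
This contradicts Lemma 3.

(ii) Write $x^k=Ta^k$ and $y^k=Tb^k$ with $a^k,b^k\in B[0,1]$. Then $\|a^k-b^k\|\ge c/\|T\|$, $c\le\theta_k\le\theta$, and
$$\|(1-\theta_k)a^k+\theta_kb^k\|^2\le1-\theta_k(1-\theta_k)\|a^k-b^k\|^2.$$
Hence $z^k\in(1-2\gamma)C$ for a fixed $\gamma\in(0,1/2)$. As $C$ is symmetric, $w^k=z^k+\gamma(x^k-x^{k+1})\in C$. Now $f(z^k,w^k)\ge\ell_k(w^k)\ge\gamma c$, although $w^k-z^k\to0$. This again contradicts Lemma 3. ∎

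## 4 Counterexamples

At a support point, adding a large normal vector to $g^k$ makes the cut as shallow as we like. The difficulty is that the next iterate must again be a support point. The following lemma achieves this when $C$ has no interior.

**Lemma 6** *Suppose that $C$ has empty interior and closed affine hull $\mathbb H$. Let $o\in\mathbb H$, and let $Q$ be a polyhedron with $C\cap\operatorname{int}Q\neq\emptyset$. Assume that $x=P_{C\cap Q}(o)$ is a support point of $C$. Let $0\ne e\in\Gamma(x)$ and $\tau,r>0$.*

*Then there are $s\in[1,1+r]$, $u\in N_C(x)$ and $p\perp e$ with $\|p\|\le r$ such that the half-space*
$$H=\{w:\langle u+p-se,\ w-x-\tau se\rangle\le0\}$$
*has the following properties:*

*(i) $C\cap\operatorname{int}(Q\cap H)\ne\emptyset$;*

*(ii) $x^+=P_{C\cap Q\cap H}(o)$ is a support point of $C$, and $\|x^+-x\|\le r$.*

*Proof.* Take $0\neq\nu\in N_C(x)$. Then $\nu\perp e$, and $\langle\nu,\cdot-x\rangle$ is negative somewhere on $C$, because the affine hull of $C$ is dense. Move a point of $C\cap\operatorname{int}Q$ slightly towards such a point, and then along a segment towards $x$. This gives $\hat w\in C\cap\operatorname{int}Q$ with
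$$\langle\nu,\hat w-x\rangle<0,\qquad\|\hat w-o\|^2\le\|x-o\|^2+r^2.$$
Put $g=\Lambda\nu-e$, with $\Lambda>0$ so large that $\hat w$ is interior to
$$\hat H=\{w:\langle g,w-x\rangle\le-\tau\|e\|^2\}.$$

We first choose $H$ of the required form such that
$$\hat w\in\operatorname{int}H,\qquad P_{Q\cap H}(o)\notin C.\tag{4}$$
Let $a=P_{Q\cap\hat H}(o)$. If $a\notin C$, take $s=1$, $p=0$ and $u=\Lambda\nu$, so that $H=\hat H$.

Suppose instead that $a\in C$. By Lemma 1, $o-a=\mu g+n$ with $n\in N_Q(a)$ and $\mu\ge0$, where $\mu>0$ only if $a\in\partial\hat H$. If $\mu=0$, then $a=P_Q(o)\in C$, so $a=x$. This is impossible because $x\notin\hat H$. Hence $\mu>0$.

Let $V$ be the orthogonal complement of $e$, $g$, $a-x$ and the normals of the constraints defining $Q$. By Lemma 4(ii), there are arbitrarily small $q\in V$ with $a'=a-\mu q\notin C$. Set
$$s=1+\frac{\mu\|q\|^2}{\tau\|e\|^2},\qquad H=\{w:\langle g+q,w-x\rangle\le-s\tau\|e\|^2\}.$$
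This half-space has the required form, with $p=sq$ and $u=s\Lambda\nu$. We have $a'\in Q$ and $N_Q(a')=N_Q(a)$. Moreover,
$$\langle g+q,a'-x\rangle=-\tau\|e\|^2-\mu\|q\|^2=-s\tau\|e\|^2,\qquad o-a'=\mu(g+q)+n.$$
Thus $a'=P_{Q\cap H}(o)$. For small $q$ we also have $\hat w\in\operatorname{int}H$, $s\le1+r$ and $\|p\|\le r$. This proves (4).

The point $\hat w$ gives (i). By Lemma 1(i),
$$\|x^+-x\|^2\le\|x^+-o\|^2-\|x-o\|^2\le\|\hat w-o\|^2-\|x-o\|^2\le r^2.$$
By Lemma 1(ii), $o-x^+\in N_C(x^+)+N_{Q\cap H}(x^+)$. If $N_C(x^+)=\{0\}$, then $x^+=P_{Q\cap H}(o)$, which contradicts (4). ∎

**Theorem 2** *Let $C$ be separable with $\operatorname{ri}C=\emptyset$. Let $U$ be a nonempty relatively open subset of $C$ containing no extreme point of $C$. Fix any $\theta,\delta,\{\beta_k\}$ as in Step 0, and any nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)/t\to\infty$ as $t\downarrow0$.*

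*Then there are $x^0\in U$, $x^*\in C$, $L>0$ and $f:\mathbb H\times\mathbb H\to\mathbb R$, vanishing on the diagonal, such that:*

*(i) each $f(x,\cdot)$ is convex and infinitely differentiable on $\mathbb H$, (A2) holds, and $S_M=S_E=\{x^*\}$;*

*(ii) $|f(x,y)-f(x,y')|\le L\|y-y'\|+\omega(\|y-y'\|)$ for all $x,y,y'\in C$;*

*(iii) Algorithm 1, with $g^k$ the gradient of $f(z^k,\cdot)$ at $z^k$, never stops and converges strongly to a point of $U\setminus\{x^*\}$.*

*In particular, $C$ is not safe.*

*Proof.* We may work in the closed affine hull of $C$, and afterwards compose both arguments of $f$ with the projection onto it. So assume that this hull is $\mathbb H$, which is then separable. Multiplying $f$ and all $\beta_k$ by the same positive constant does not change the iterates, so we may also assume $\breve\beta\ge8$. Let $\vartheta$ be the first of $\theta,\theta^2,\dots$ with $1-\vartheta\ge\delta/2$.

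*Part 1: the sequences.* Take $v$ and $U_0$ from Lemma 5(ii), and put
$$\rho=\|v\|,\qquad\gamma=\frac{\vartheta\rho^2}{8\hat\beta},\qquad\tau_k=\frac{\vartheta}{\beta_k}.$$
By Lemma 4(i), choose a support point $x^0\in U_0$. Choose $0<R\le\min\{1,\rho\}$ with $C\cap B[x^0,R]\subset U_0$ and $4\rho R\le\gamma$. Set $Q_0=\mathbb H$ and $r_{-1}=R$.

Suppose that $Q_k$ is a polyhedron whose interior meets $C$, and that $x^k=P_{C\cap Q_k}(x^0)$ is a support point in $U_0$. Put $e_k=e_v(x^k)\neq0$. By lower semicontinuity, choose $0<r_k\le r_{k-1}/2$ such that
$$\phi_v\ge\phi_v(x^k)-2^{-k}\quad\text{on }C\cap B[x^k,2r_k].\tag{5}$$
Lemma 6, applied with $o=x^0$, $e=e_k$, $\tau=\tau_k$ and $r=r_k$, gives $s_k,u_k,p_k,H_k$ and the next point $x^{k+1}$. Put $Q_{k+1}=Q_k\cap H_k$. Since $r_0+\dots+r_k\le R$, the new point lies in $U_0$, and the induction continues.

Define
$$d_k=s_ke_k,\qquad y^k=x^k+d_k/\beta_k,\qquad z^k=x^k+\tau_kd_k,\qquad g^k=u_k+p_k-d_k.$$
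Then $H_k=\{w:\langle g^k,w-z^k\rangle\le0\}$, and both $u_k$ and $p_k$ are orthogonal to $d_k$. The segment $I_k=[x^k,y^k]$ consists of points $x^k+te_k$ with $0\le t\le1/4$, so it lies in $C$.

The sequence $\{x^k\}$ converges to some $\bar x\in U_0$ with $\|\bar x-x^k\|\le2r_k$. By (5), $\limsup_k\phi_v(x^k)\le\phi_v(\bar x)$. Lemma 5(i) therefore gives
$$d_k\to\bar e:=e_v(\bar x),\qquad p_k\to0.\tag{6}$$
All $e_k$ and $\bar e$ lie within $\rho/100$ of $v$. Put $x^*=\bar x+\bar e/2$. Then $x^*\in C$ and $x^*\neq\bar x$.

*Part 2: two estimates.* Let $h_k(w)=\langle u_k,w-x^k\rangle$. Then $h_k\le0$ on $C$ and $h_k=0$ on $I_k$. Also $\|d_k-\lambda p_k\|\le3\rho$ for $\lambda\in[0,1]$.

Let $w$ be $\bar x$ or some $x^j$ with $j>k$. Since $w\in H_k$ and $\|w-x^k\|\le R$,
$$h_k(w)\le-\tau_k\|d_k\|^2+\langle d_k-p_k,w-x^k\rangle\le-5\gamma+3\rho R\le-4\gamma.$$
Each point of $I_j$ is a convex combination of $x^j$ and $x^j+e_j\in C$, with weight at least $1/2$ on $x^j$. Likewise, $x^*$ is the midpoint of $\bar x$ and $\bar x+\bar e\in C$. Hence
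$$h_k\le-2\gamma\quad\text{on }\{x^*\}\cup\bigcup_{j>k}I_j.\tag{7}$$

Next let $w=x^k+te_k\in I_k$ and $\lambda\in[0,1]$. The closeness of $e_k$ and $\bar e$ to $v$ gives $\langle e_k,\bar e/2-te_k\rangle\ge\rho^2/5$. Since $x^*-w=(\bar e/2-te_k)+(\bar x-x^k)$ and $\gamma\le\rho^2/64$,
$$\langle d_k-\lambda p_k,x^*-w\rangle\ge\rho^2/5-\rho R-3\rho R\ge\gamma.\tag{8}$$

*Part 3: the bifunction.* By (7), $u_k\ne0$. Choose $0<\eta_k\le2^{-k}\gamma$ so small that
$$\omega(t)\ge3\|u_k\|t\qquad\text{for }0\le t\le\eta_k/\|u_k\|.\tag{9}$$
With $\kappa(t)=\min\{1,\max\{0,t\}\}$, define the weakly continuous functions
$$\xi_k(x)=\kappa\Big(1+\frac{h_k(x)}\gamma\Big)\prod_{i<k}\kappa\Big(-1-\frac{h_i(x)}\gamma\Big),$$
$$\chi_k(x)=\xi_k(x)\,\kappa\Big(1+\frac{h_k(x)}{\eta_k}\Big)\,\kappa\Big(\frac{\langle d_k,x-x^k\rangle}{\tau_k\|d_k\|^2}\Big).$$
If $\xi_k(x)>0$, then $k$ is the first index with $h_k(x)\ge-\gamma$. So at most one $\xi_k$ is nonzero at any point. By (7), $\xi_k=1$ on $I_k$. Moreover, $\chi_k(x^k)=0$ and $\chi_k(z^k)=1$.

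Put
$$G(x)=-\bar e+\sum_k\big(\xi_k(x)(\bar e-d_k)+\chi_k(x)p_k\big).$$
At most one term is nonzero at each point, so the series converges uniformly by (6). Thus $G$ is bounded and maps weakly convergent sequences to strongly convergent ones.

Let $T$ be a compact linear operator with $\langle Tw,w\rangle>0$ for $w\ne0$. One exists because $\mathbb H$ is separable. Define
$$\sigma(x)=\kappa\Big(\frac{\langle G(x),x-x^*\rangle}{\gamma}\Big),\qquad F(x)=\sigma(x)G(x)+(1-\sigma(x))\frac{T(x-x^*)}{1+\|T(x-x^*)\|}.$$
The map $F$ is bounded and has the same continuity property as $G$. It satisfies $\langle F(x),x-x^*\rangle>0$ for $x\ne x^*$. By (8), $\sigma=1$ on every $I_k$, so
$$F=-d_k+\chi_kp_k\quad\text{on }I_k.\tag{10}$$
Finally, set
$$f(x,y)=\langle F(x),y-x\rangle+\sum_k\chi_k(x)\,\eta_k\Big(\exp\frac{\langle u_k,y-x\rangle}{\eta_k}-1\Big).\tag{11}$$

*Part 4: proof of (i) and (ii).* For each $x$, the sum in (11) has at most one nonzero term. So $f(x,\cdot)$ is convex and smooth on $\mathbb H$, and $f(x,x)=0$.

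If $y\in C$ and $\chi_k(x)>0$, then
$$\langle u_k,y-x\rangle=h_k(y)-h_k(x)<h_k(y)+\eta_k\le\eta_k.\tag{12}$$
Hence the $k$th term is bounded in absolute value by $2\eta_k$ on $C\times C$. The series converges uniformly there, and (A2) follows.

For $y=x^*$, (7) and (12) show that every term of the series is nonpositive. Thus $f(x,x^*)<0$ for all $x\in C\setminus\{x^*\}$. This gives $x^*\in S_M\subset S_E\subset\{x^*\}$.

By (12) and (9), the $k$th term changes between two points $y,y'\in C$ by at most
$$3\min\{\|u_k\|\,\|y-y'\|,\ \eta_k\}\le\omega(\|y-y'\|).$$
This proves (ii) with $L=\sup\|F\|$.

*Part 5: proof of (iii).* Suppose that the algorithm has produced $H_0,\dots,H_{k-1}$ and $x^k$. Since $\chi_k(x^k)=0$, we have $f(x^k,y)=-\langle d_k,y-x^k\rangle$. So Step 1 returns $y^k\ne x^k$.

At a trial point $z=x^k+t(y^k-x^k)$, (10) and the orthogonality of $u_k,p_k$ to $d_k$ give
$$f(z,y^k)=-(1-t)\beta_k\|x^k-y^k\|^2.$$
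Thus Step 2 selects $t=\vartheta$, that is, the point $z^k$. The gradient of $f(z^k,\cdot)$ at $z^k$ is $-d_k+p_k+u_k=g^k$. Hence Step 3 produces $H_k$, and Step 4 produces $x^{k+1}$ by (2). The run therefore converges to $\bar x\in U\setminus\{x^*\}$. ∎

**Remark 2** In Theorem 2, the subdifferential in the sense of [5, Definition 3] is a singleton, so the algorithm of [5] has no choice to make. Among the subgradients relative to $C$, the gradient also gives the deepest cut, since any other one satisfies $\langle g,w-z^k\rangle\le\langle g^k,w-z^k\rangle$ on $C$. By Remark 1, the term $\omega$ in (ii) cannot be removed.

The theorem also holds for the Fejér-type update $x^{k+1}=P_{K_{k+1}}(x^k)$. It suffices to take $o=x^k$ when applying Lemma 6.

**Remark 3** Theorem 2 applies to every separable closed convex cone with empty relative interior, such as the positive cones of $\ell^2$ and $L^2(0,1)$. It also applies to $\{x\in L^2(0,1):0\le x\le1\}$, whose extreme points are at distance $1/2$ from the constant function $1/2$.

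Both geometric hypotheses are needed. By Proposition 2, a half-space of $\ell^2$ is safe although it has no extreme points. An infinite-dimensional compact ellipsoid is safe although it has no relative interior.

Combining the theorems gives exact criteria.

**Corollary 1** *(i) A boundedly compact convex set whose extreme points are not dense in it is safe if and only if it is finite-dimensional.*

*(ii) Let $C_1\subset\mathbb H_1$ and $C_2\subset\mathbb H_2$ be compact convex sets with more than one point each. Then $C_1\times C_2$ is safe if and only if it is finite-dimensional.*

*(iii) A nonempty box $\{x\in\ell^2:a_i\le x_i\le b_i\ \forall i\}$, with infinite bounds allowed, is safe if and only if its relative interior is nonempty.*

*Proof.* (i) An infinite-dimensional boundedly compact set is separable and has empty relative interior. Apply Theorems 1 and 2.

(ii) Sufficiency is Theorem 1. For necessity, assume that $C_1$ is infinite-dimensional, and let $[a,b]$ be a diameter of $C_2$. Let $P$ be the orthogonal projection onto the product of $\mathbb H_1$ and the line through $a$ and $b$. Then
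$$P(C_1\times C_2)=C_1\times[a,b]\subset C_1\times C_2.$$
Theorem 2, applied in the range of $P$, gives a bifunction $f$ and a failing run on $C_1\times[a,b]$.

The bifunction $f(Px,Py)$ satisfies (A1)–(A3) on $C_1\times C_2$. It generates the same run, because in Step 1 and in (2) the map $P$ preserves feasibility and does not increase the objective. The limit is still not a solution.

(iii) If the relative interior is empty, then $a_i<b_i$ for some $i$. Theorem 2 applies with $U=\{x\in C:a_i<x_i<b_i\}$.

Suppose that $c\in\operatorname{ri}C$. Over the indices with $a_i<b_i$, the distances from $c_i$ to its bounds have a positive infimum. For any $x\in C$ we have $x_i-c_i\to0$, so the nonzero slacks at $x$ are bounded below by some $r>0$. Proposition 2(i) applies with this $r$. ∎

Theorem 2 makes no monotonicity claim. The following explicit example shows that failure also occurs in convex minimization with least-norm subgradients.

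**Example 1** Write the points of $\mathbb R\times\ell^2$ as $(t,v)$, and let $\mathbf e_0,\mathbf e_1,\dots$ be the unit vectors of $\ell^2$. Take
$$a_i=2^{-i-2},\qquad C=[0,1]\times\prod_{i\ge0}[0,a_i],\qquad x^0=(1,0),\qquad\beta_k=1,\qquad\theta=\delta=\tfrac12.$$
Define recursively
$$t_k=\frac{1+\sum_{i<k}a_i^2\tau_i}{1+\sum_{i<k}a_i^2},\qquad\tau_k=\tfrac34t_k.$$
Since $\sum_ia_i^2=1/12$, we have $12/13\le t_k\le1$. The sequence $\{t_k\}$ decreases strictly, because $t_{k+1}$ is a weighted mean of $t_k$ and $\tau_k$.

Choose $\varepsilon_k\in(0,1/10)$ so that the intervals $[\tau_k-\varepsilon_k,\tau_k+\varepsilon_k]$ are pairwise disjoint. On $C$ put
$$\psi_k(t,v)=\varepsilon_k^2-(t-\tau_k)^2-\frac{2\tau_kv_k}{a_k},\qquad\varphi=\tfrac12\Big(t^2+\sup_k\max\{0,\psi_k\}\Big).$$
Each $t^2+\psi_k$ is affine, so $\varphi$ is convex. Since $\psi_k\le\varepsilon_k^2\to0$, it is continuous on the compact set $C$. Hence $f(x,y)=\varphi(y)-\varphi(x)$ satisfies (A1)–(A3), and the solutions are the points with $t=0$.

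We claim that $x^k=(t_k,v^k)$, where $v^k=\sum_{i<k}a_i(t_k-\tau_i)\mathbf e_i$. Assume this for $k$. We have $\varphi\ge t^2/2$, with equality for $t\le1/2$, so $y^k=(t_k/2,v^k)$. The first trial point $z^k=(\tau_k,v^k)$ is accepted, because
$$f(z^k,y^k)\le-5t_k^2/32\le-t_k^2/16.$$
Near $z^k$, the function $\varphi$ agrees on $C$ with the affine function $(t^2+\psi_k)/2$. The subgradients at $z^k$ therefore form the set $g^k+N_C(z^k)$, where $g^k=\tau_k(1,-\mathbf e_k/a_k)$. As $\langle g^k,n\rangle\ge0$ for all $n\in N_C(z^k)$, the one of least norm is $g^k$.

The resulting cut is $v_k\ge a_k(t-\tau_k)$. The next projection reduces to minimizing
$$(1-t)^2+\sum_{i\le k}a_i^2\max\{0,t-\tau_i\}^2,$$
whose minimizer is $t_{k+1}$. This proves the claim. All iterates thus stay at distance at least $12/13$ from the solution set.

**Remark 4** The failure comes from linearizing $f(z^k,\cdot)$. Suppose that $H_k$ is replaced by the level set $\{w\in C:f(z^k,w)\le0\}$, of the kind used by Iusem and Sosa [8]. The proof of Proposition 1 then applies with $\ell_k=f(z^k,\cdot)$. A failing run would satisfy $f(z^k,x^k)-f(z^k,x^{k+1})\ge c$, contrary to Lemma 3. This variant is therefore valid under (A1)–(A3) on every $C$, at the price of harder projections.

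## 5 Conclusion

When continuity is assumed on the feasible set only, the validity of the algorithm of [5] depends on the geometry of that set. Every infinite run converges to a solution if the set is finite-dimensional, with no bound on the subgradients. The algorithm fails for some problem on every separable set with empty relative interior and non-dense extreme points. These results settle the question for the three classes in Corollary 1. A complete classification of the remaining sets, in particular those with relative interior or with dense extreme points, is left open.
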